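# SHARP CHEEGER EXPONENTS FOR HARD AND SOFT K-WAY GRAPH PARTITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gromov-Wasserstein (GW) clustering transports every vertex of a graph to one of $K$ isolated super-nodes. A small $K$-th Laplacian eigenvalue $\lambda_K$ is known to give $K$ disjoint sets of conductance $O(\sqrt{\lambda_K\log K})$. These sets need not cover the graph, and the published bounds for partitions into exactly $K$ parts lose a power of $K$. We show that this loss can be traded for a change in Cheeger's exponent, and we determine the exponent. Every simple regular graph has a partition into exactly $K$ parts, each of conductance $O(\lambda_K^{1/3}+\sqrt{\lambda_K\log K})$. Every weighted graph has a soft partition of the same quality. For bounded-degree graphs with separators of size $O(n^\alpha)$, the bound becomes $O(\lambda_K^{1/(2+\alpha)})$, with no dependence on $K$. This gives the exponent $2/5$ for bounded-degree planar graphs and $d/(3d-1)$ for nearest-neighbor graphs in $\mathbb R^d$. The exponents $1/3$, $2/5$ and $d/(3d-1)$ are all best possible.

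## 1 INTRODUCTION

GW methods cluster a graph by comparing it with a disconnected graph on $K$ nodes. Xu et al. (2019) used the adjacency matrix for this comparison, and Chowdhury & Needham (2021) used the heat kernel. Vincent-Cuaz et al. (2022) freed the cluster masses. The enhanced GW barycenter model [EGWB] also learns the diagonal of the target. It is posed in a Monge form, where each vertex has one label, and in a Kantorovich form, where a vertex may split its mass. Both forms must place all of the mass.

These models rest on the expectation that a graph with $K$ slow diffusion modes is close to $K$ isolated clusters. We ask how close, when every vertex must be assigned and every cluster must be good.

**Spectral guarantees for graph partitioning** For two clusters, Cheeger's inequality gives conductance $O(\sqrt{\lambda_2})$. Lee et al. (2014) and Louis et al. (2012) extended it to many disjoint sets. Li (2026) recently obtained the optimal bound $O(\sqrt{\lambda_K\log K})$ for exactly $K$ disjoint sets.

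Partitions behave differently. Lee et al. proved the bound $O(K^3\sqrt{\lambda_K})$, and adding the uncovered vertices to the heaviest of Li's sets gives $O(K\sqrt{\lambda_K\log K})$. Louis et al. showed that no bound $\sqrt{\lambda_K}\,\mathrm{polylog}\,K$ holds. Louis & Makarychev (2014) avoid the power of $K$ by using $\lambda_{(1+\varepsilon)K}$. That eigenvalue is much larger than $\lambda_K$ when $K$ has been chosen at an eigengap.

**Contributions** We prove that the power of $K$ disappears for soft partitions of all graphs, and for hard partitions of simple regular graphs, once a term $\lambda_K^{1/3}$ is allowed. In both settings we determine the worst case up to an absolute constant, for every $K$ and every eigenvalue bound. For bounded-degree planar graphs and nearest-neighbor graphs, we prove inequalities that are independent of $K$ and have optimal exponents. All the upper bounds come from one covering theorem: clusters of conductance $O(\theta)$ can be chosen to miss only a fraction $\lambda_K/\theta^2$ of the graph.

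## 2 GRAPH PARTITIONING BASED ON GW AND THE SPECTRUM

**Graphs and conductance** A graph $G=(V,w)$ has $N$ vertices and symmetric weights $w_{xy}\ge0$, with loops allowed. Vertex $x$ has mass $\mu_x=\sum_yw_{xy}$, which we assume positive. A *simple* graph has no loops and has weights in $\{0,1\}$. Put
$$w(A,B)=\sum_{x\in A,\,y\in B}w_{xy},\qquad \partial S=w(S,V\setminus S),\qquad \phi(S)=\frac{\partial S}{\mu(S)}.$$
The conductance $\phi(S)$ is used only for nonempty sets. For scalar or vector functions let
$$\mathcal Q(f)=\tfrac12\sum_{x,y}w_{xy}|f(x)-f(y)|^2,\qquad \|f\|^2=\sum_x\mu_x|f(x)|^2 .$$
The Laplacian $L=I-(w_{xy}/\mu_x)$ has Rayleigh quotient $\mathcal Q(f)/\|f\|^2$ and eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$.

For $A\subseteq V$, the graph $G[A]$ keeps the edges inside $A$ and turns the edges leaving $A$ into loops, so masses are unchanged. Its boundary function is $\partial_AU=w(U,A\setminus U)$. Throughout, $2\le K\le N$. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

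**Gromov-Wasserstein targets** A *soft partition* consists of nonzero functions $p_1,\dots,p_K:V\to[0,1]$ with sum $1$. It is *hard* if they are indicators. Conductance extends to such functions by
$$\partial p=\sum_{x,y}w_{xy}\,p(x)(1-p(y)),\qquad \mu(p)=\sum_x\mu_xp(x),\qquad \phi(p)=\frac{\partial p}{\mu(p)} .$$

This is the quantity that the model of [EGWB] learns. Normalize $\mu(V)=1$ and set $D_{xy}=w_{xy}/(\mu_x\mu_y)$. The plan $\pi_{xj}=\mu_xp_j(x)$ has target masses $\nu_j=\mu(p_j)$. The diagonal matrix $D'$ that minimizes $\sum(D_{xy}-D'_{jl})^2\pi_{xj}\pi_{yl}$ has entries $D'_{jj}=\pi_{:,j}^\top D\pi_{:,j}/\nu_j^2$. Therefore
$$\nu_jD'_{jj}=1-\phi(p_j).\tag{1}$$
The learned target is thus close to the ideal target $\mathrm{diag}(1/\nu_j)$, in relative error on every entry, exactly when every cluster has small conductance.

**Heat kernels** The weights $w^t_{xy}=\mu_x(e^{-tL})_{xy}$ define a graph with the same masses and with eigenvalues $1-e^{-t\lambda_i}\le t\lambda_i$. If $G$ is regular, the corresponding matrix $D$ is a multiple of $e^{-tL}$.

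**Disjoint sparse cuts** We use two known inequalities. Cheeger's inequality (Chung, 1997) says that a graph with $N\ge2$ has a set $U$ with
$$\mu(U)\le\mu(V)/2,\qquad\phi(U)\le\sqrt{2\lambda_2}.\tag{2}$$
Li (2026) proves that there is an absolute constant $C_0\ge1$ such that, for $1\le k\le N$, some $k$ disjoint sets satisfy
$$\phi(U_i)\le C_0\sqrt{\lambda_k\log(k+1)}\qquad(1\le i\le k).\tag{3}$$
Appendix A.1 checks that loops cause no difficulty in (3).

## 3 CHEEGER INEQUALITIES FOR COMPLETE PARTITIONS

### 3.1 HARD AND SOFT PARTITIONS

Let $\Phi_K$ be the minimum of $\max_j\phi(p_j)$ over hard partitions. Let $\Phi_K^{\rm soft}\le\Phi_K$ be the minimum over soft partitions.

**Motivations** Take $K\ge1/\lambda$ leaves, each with a loop of weight $1-\lambda$ and an edge of weight $\lambda$ to a common center. Functions that vanish at the center show that $\lambda_K\le\lambda$. In a hard partition, the part containing the center has at most one leaf, so its conductance is at least $1/4$. Hence hard partitions of arbitrary graphs admit no useful bound when $K$ is large.

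The obstruction here is one heavy vertex. Splitting its mass removes the obstruction, and so does regularity of a simple graph. In both cases the answer is governed by
$$\Psi(K,\lambda)=\min\Big\{1,\ \sqrt{K\lambda},\ \lambda^{1/3}+\sqrt{\lambda\log K}\Big\}.$$
The term $\sqrt{K\lambda}$ is included to locate the crossover at $K\asymp\lambda^{-1/3}$. Our subject is the range beyond it.

**Theorem 1 (Cube-root law)** *Every graph satisfies*

*(a)* $\Phi_K^{\rm soft}\le C\,\Psi(K,\lambda_K)$;

*(b)* $\Phi_K\le C\big(\Psi(K,\lambda_K)+K\max_x\mu_x/\mu(V)\big)$.

*If the graph is simple and its largest degree is at most $\kappa$ times its smallest, then*

*(c)* $\Phi_K\le C\big(\Psi(K,\lambda_K)+\kappa\sqrt{\lambda_K}\big)$.

*In particular, $\Phi_K\le C\,\Psi(K,\lambda_K)$ for simple regular graphs of any degree.*

**Corollary 1 (Heat kernel targets)** *Let $G$ be simple, connected and regular, and build $D$ from its heat kernel at a time $t\ge1$. There is a Monge map onto $K$ nodes whose learned target satisfies*
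$$1\ \ge\ \nu_jD'_{jj}\ \ge\ 1-C\big((t\lambda_K)^{1/3}+\sqrt{t\lambda_K\log K}\big)\qquad\text{for every } j.$$
*For an arbitrary graph and any $t>0$, some Kantorovich plan satisfies the same bound.*

**Geometric graphs** Fix $0<\alpha<1$ and $\beta,\Delta\ge1$. Let $\mathcal S(\alpha,\beta,\Delta)$ be the class of simple graphs of maximum degree at most $\Delta$ with the following property. From every subgraph with $n$ vertices, one can delete at most $\beta n^\alpha$ vertices and leave components of size at most $2n/3$. Replacing $2/3$ by another fixed fraction only changes $\beta$.

**Theorem 2 (Bounds independent of $K$)** *For every $G\in\mathcal S(\alpha,\beta,\Delta)$ and every $K$,*
$$\Phi_K\le C(\alpha,\beta,\Delta)\,\lambda_K^{1/(2+\alpha)}.$$

Planar graphs, and graphs excluding a fixed minor, have $\alpha=1/2$ (Lipton & Tarjan, 1979; Alon et al., 1990). Symmetrized $k$-nearest-neighbor graphs of distinct points in $\mathbb R^d$, $d\ge2$, have $\alpha=1-1/d$, with $\beta$ and $\Delta$ depending only on $d$ and $k$ (Miller et al., 1997). Theorem 2 therefore gives
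$$\Phi_K\le C_\Delta\,\lambda_K^{2/5}\quad\text{(planar)},\qquad \Phi_K\le C_{d,k}\,\lambda_K^{d/(3d-1)}\quad\text{(nearest neighbors)}.$$
No assumption is made on the distribution of the points.

### 3.2 COVERING THEOREM AND ALGORITHM

Fix $\theta>0$. Call a nonempty set $T$ *stable* if
$$\partial T\le\partial B+3\theta\,\mu(B\triangle T)\qquad\text{for all }B\subseteq V.\tag{4}$$
Call a stable set *rigid* if $|T|=1$ or $\lambda_2(G[T])\ge\theta^2$.

---

**Algorithm 1:** COVER

**Input:** $G,K,M,\theta$ as in Theorem 3. **Output:** $K$ disjoint sets.

1. Set $\mathcal T=\emptyset$.
2. Set $\Omega=Z=V\setminus\bigcup\mathcal T$. While $Z$ contains a set of conductance at most $\theta/2$, choose in $Z$ a set of conductance at most $\theta$, with at most $M$ vertices if $K>M$. Remove from $Z$ a subset of least conductance of the chosen set. Call the removed sets $A_1,A_2,\dots$
3. Let $n_i$ count the eigenvalues of $G[A_i]$ that are at most $28\lambda_K$, and put $n=\sum n_i$. Use (3) in $G[A_i]$ to find $\min(n_i,K)$ disjoint sets. Replace each such set $U$ by an inclusion-minimal minimizer of $B\mapsto\partial B+3\theta\mu(B\triangle U)$ over $B\subseteq V$.
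4. If one of the new sets is rigid, add it to $\mathcal T$ and return to line 2.
5. Shrink each new set $T$ to the subset given by (2) in $G[T]$. Output $\min(n,K)$ of these subsets. If $n<K$, also output the $K-n$ lightest members of $\mathcal T$.

---

**Theorem 3 (Covering theorem)** *Let $\lambda_K>0$, let $M\ge1$ be an integer, and let*
$$16C_0\sqrt{\lambda_K\log(M+1)}\le\theta\le1.$$
*If $K>M$, assume that every set of conductance at most $\theta/2$ contains a set with at most $M$ vertices and conductance at most $\theta$. Then Algorithm 1 outputs disjoint sets $S_1,\dots,S_K$ of conductance at most $6\theta$. Their remainder $R=V\setminus\bigcup S_j$ satisfies*
$$\sum_j\partial S_j\le160\,\theta\,\mu(R)+2400\,\frac{\lambda_K}{\theta}\,\mu(V).\tag{5}$$
*Consequently, with $\eta=\lambda_K/\theta^2$, either $\Phi_K\le2560\,\theta$ or*
$$\mu(R)\le\eta\,\mu(V)\qquad\text{and}\qquad\sum_j\partial S_j\le2560\,\theta\eta\,\mu(V).\tag{6}$$

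**Highlights** The algorithm gives mass away on purpose: it halves the sets that are not rigid and drops the heaviest rigid ones. By (5), a large remainder has small conductance and can join any cluster. A small remainder can be shared among the clusters at a cost of about $\lambda_K/\theta^2$. Equating this cost with $\theta$ gives the cube root. Separators reduce the cost to $(\lambda_K/\theta^2)^{1/\alpha}$, which gives the exponent $1/(2+\alpha)$.

The main step is the second term of (5). It shows that the rigid sets have a much smaller total boundary than their individual guarantees suggest, with no factor depending on $K$.

### 3.3 CONNECTIONS WITH OTHER METHODS

- **Disjoint sets.** We use Li's theorem as a black box. Its proof also uses minimum-cut improvement and a dimension count with local eigenvalues. Our addition is the control of the total boundary in terms of the remainder.
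- **Cut improvement.** Line 2 uses the operation of Lang & Rao (2004). The functional in line 3 is a graph version of that of Chan & Esedoglu (2005). We separate its minimizers by uncrossing, as in Svitkina & Tardos (2004). Improving a cut through a smoothed indicator also appears in Kun (2016).
- **Separators.** The division of the remainder follows Lipton & Tarjan (1980) and Frederickson (1987). For planar graphs, Lee et al. (2014) find $K$ disjoint sets of conductance $O(\sqrt{\lambda_{2K}})$. Our results show that partitions with the exact index $K$ have a different exponent.
- **Hubs.** The obstruction caused by a shared hub goes back to Louis et al. (2012). Our examples use a hub of bounded degree that is costly to divide, and attach it by long paths.

## 4 EXTREMAL EXAMPLES

**Theorem 4 (Sharpness)**

*(a) For every $K\ge2$ and $0<\lambda\le1$, some simple $4$-regular graph has $\lambda_K\le\lambda$ and $\Phi_K^{\rm soft}\ge c\,\Psi(K,\lambda)$.*

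*(b) Let $d\ge2$, $k\ge2d$ and $q>k$ be integers, and put $K=q^{d-1}$. There is a finite connected subset of $\mathbb Z^d$ whose lattice graph and $k$-nearest-neighbor graph both satisfy*
$$\lambda_K\le C_{d,k}\,q^{-(3d-1)},\qquad\Phi_K^{\rm soft}\ge c_{d,k}\,q^{-d}.$$

**Construction** The main example is a comb. It has a hub and $m$ blocks, each with $2mr$ vertices, and a path of length $r$ joins the hub to each block. The paths give $\lambda_m=O(1/(mr^2))$. Any cluster that takes its share of the hub must cut $\Omega(m)$ edges, and so has conductance $\Omega(1/r)$. Expanders allow $m=r$, while the lattice $\mathbb Z^d$ allows $m=r^{1-1/d}$. Details are in Appendix B.

**Results and discussion** Table 1 combines the upper and lower bounds. In its first two rows, the answer is of order $\lambda^{1/3}$ throughout the range $\lambda^{-1/3}\le K\le\exp(\lambda^{-1/3})$.

Table 1: Worst-case order of the optimal conductance, given $\lambda_K\le\lambda\le1$.

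| Graphs | Partitions | Number of clusters | Order |
|---|---|---|---|
| Weighted | soft | given $K$ | $\Psi(K,\lambda)$ |
| Simple regular | hard or soft | given $K$ | $\Psi(K,\lambda)$ |
| $k$-nearest-neighbor in $\mathbb R^d$, fixed $k\ge2d$ | hard or soft | worst $K$ | $\lambda^{d/(3d-1)}$ |
| Planar, fixed degree bound $\Delta\ge4$ | hard or soft | worst $K$ | $\lambda^{2/5}$ |

## 5 CONCLUSION AND FUTURE WORK

Assigning every vertex to one of exactly $K$ clusters changes Cheeger's exponent, and the new exponent depends on the separators of the graph. We have found it for soft partitions, regular graphs, bounded-degree planar graphs and nearest-neighbor graphs. By (1), these results describe how close a learned GW target can be to a disconnected graph. They concern the best transport plan. Whether the alternating method of [EGWB], or a version of it that penalizes the worst cluster, finds such a plan remains open.

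## REFERENCES

[EGWB] *An Enhanced Gromov-Wasserstein Barycenter Method for Graph-based Clustering.* Manuscript.

N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.

T. Chan, S. Esedoglu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 2005.

S. Chowdhury, T. Needham. Generalized spectral clustering via Gromov-Wasserstein learning. *AISTATS*, 2021.

F. Chung. *Spectral Graph Theory.* AMS, 1997.

G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 1987.

G. Kun. On sofic approximations of Property (T) groups. Preprint, 2016.

K. Lang, S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. *IPCO*, 2004.

J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.

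Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

A. Louis, K. Makarychev. Approximation algorithm for sparsest $k$-partitioning. *SODA*, 2014.

A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.

R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.

G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.

Z. Svitkina, É. Tardos. Min-max multiway cut. *APPROX*, 2004.

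C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Semi-relaxed Gromov-Wasserstein divergence and applications on graphs. *ICLR*, 2022.

H. Xu, D. Luo, L. Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. *NeurIPS*, 2019.

# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

**Loops in (3)** Replace a loop of weight $a$ at $x$ by an edge of weight $a/2$ to a new pendant vertex. Copying $f(x)$ to the pendant vertex preserves energy and norm, so $\lambda_k$ does not increase.

Let $S'$ be a set in the new graph and put $S=S'\cap V$. Then $\partial S\le\partial S'$ and $\mu(S)\ge\mu(S')-\partial S'$. Hence $\phi(S')\le1/2$ implies $S\neq\emptyset$ and $\phi(S)\le2\phi(S')$. Since conductances never exceed $1$, the loopless form of (3) implies the general form with twice the constant.

**Connected components** If $\lambda_K=0$, there are at least $K$ components and $\Phi_K=0$. Otherwise, the $K$ smallest eigenvalues assign to each component $G_i$ a number $K_i\ge1$, with $\sum K_i=K$ and $\lambda_{K_i}(G_i)\le\lambda_K$. We may partition each component separately, keeping it whole if $K_i=1$. Our bounds are monotone in $K$ and $\lambda_K$, so it suffices to prove Theorems 1(c) and 2 for connected graphs.

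**Soft partitions and uncovered mass** Let $\Theta_K$ be the least $\varepsilon$ for which some $K$ disjoint sets of conductance at most $\varepsilon$ leave mass at most $\varepsilon\mu(V)$ uncovered.

**Lemma 1** $\ \Theta_K/6\le\Phi_K^{\rm soft}\le3\Theta_K$.

**Proof** Both quantities are at most $1$. For the first inequality, take a soft partition with conductances at most $\varepsilon\le1/6$. The sets $U_j=\{p_j>1/2\}$ are disjoint and satisfy $\partial U_j\le4\,\partial p_j$. Since $\sum w_{xy}p_j(x)p_j(y)\le\|p_j\|^2$,
$$\partial p_j\ge\sum_x\mu_xp_j(x)(1-p_j(x))\ge\tfrac12\sum_x\mu_x|p_j(x)-1_{U_j}(x)|.$$
Thus $\mu(U_j)\ge(1-2\varepsilon)\mu(p_j)$. It follows that $\phi(U_j)\le6\varepsilon$ and that the uncovered mass is at most $2\varepsilon\mu(V)$.

For the second inequality, take sets $S_j$ attaining $\Theta_K\le1/3$, with remainder $R$. Put
$$p_j=1_{S_j}+\frac{\mu(S_j)}{\mu(V\setminus R)}\,1_R.$$
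The second term has mass at most $2\Theta_K\mu(S_j)$, and it increases the boundary by at most its mass. ∎

**Lemma 2 (Packing)** *Let $S_1,\dots,S_K$ be disjoint sets of total mass at least $\mu(V)/2$. Items of size at most $b$ and total size $X$ can be distributed among them so that $S_j$ receives total size at most $2\mu(S_j)(X+Kb)/\mu(V)$.*

**Proof** These capacities sum to at least $X+Kb$. At every stage some set therefore has free capacity at least $b$, and it takes the next item. ∎

The next estimate is essentially due to Lyons & Oveis Gharan (2018).

**Lemma 3** *A connected simple graph of minimum degree $\delta$ satisfies $K\delta\le16\sqrt{\lambda_K}\,\mu(V)$.*

**Proof** Let $F=(f_2,\dots,f_K)$ consist of orthonormal eigenfunctions, and choose $x$ with $|F(x)|^2\ge(K-1)/\mu(V)$. The function $f=\langle F,F(x)\rangle/|F(x)|^2$ has mean zero and satisfies
$$f(x)=1,\qquad\|f\|^2\le\frac{\mu(V)}{K-1},\qquad\mathcal Q(f)\le\lambda_K\|f\|^2.$$
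It suffices to show that $\mathcal Q(f)\|f\|^2\ge\delta^2/64$.

Let $B=\{f>1/2\}$. If at least half of the neighbors of $x$ lie outside $B$, then $\mathcal Q(f)\ge\delta/8$ and $\|f\|^2\ge\delta$, which is enough.

Otherwise, take a shortest path $x=x_0,\dots,x_\ell$ to $V\setminus B$. By Cauchy–Schwarz, $\mathcal Q(f)\ge1/(4\ell)$. We claim that $|B|\ge\delta\ell/4$. For $\ell=1$ this follows from the case assumption. For $\ell\ge2$, at least $\ell/4$ of the vertices $x_0,x_3,x_6,\dots$ have index at most $\ell-2$, and their neighborhoods are disjoint subsets of $B$. Hence $\|f\|^2\ge\delta|B|/4\ge\delta^2\ell/16$. ∎

**Lemma 4 (Divisions)** *Let $G\in\mathcal S(\alpha,\beta,\Delta)$ and $A\subseteq V$. With constants depending on $\alpha,\beta,\Delta$, the following hold.*

*(a) For $M\ge1$, the set $A$ has a partition into pieces $P$ with $|P|\le M$ and $\sum\partial P\le\partial A+C|A|M^{\alpha-1}$.*

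*(b) For $b\ge C$, the set $A$ has a partition into pieces $P$ with $\partial P\le b$ and $\sum\partial P\le3\,\partial A+C|A|\,b^{1-1/\alpha}$.*

**Proof** Put $\beta_1=\Delta\beta/(1-(2/3)^\alpha)$. Any $n$ vertices can be ordered so that at most $\beta_1n^\alpha$ edges join any prefix to the remaining suffix. To obtain the order, list a separator first and then the remaining components, each ordered recursively.

(a) While a piece has $n>M$ vertices, split it at the middle of such an order. Charge $\beta_1n^{\alpha-1}$ to each of its vertices. Each half has at most $2n/3$ vertices, so the charges to one vertex are bounded by a geometric series with sum $O(M^{\alpha-1})$.

(b) Assume $b\ge4\beta_1\ge4\Delta$, and apply (a) with $M=(b/(4\beta_1))^{1/\alpha}$. Each resulting piece $P$ has an order with prefix cuts at most $b/4$. Give $x\in P$ the weight $w(\{x\},V\setminus P)\le b/4$. Scan the order, and close an interval whenever its weight reaches $b/4$.

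Every interval has weight at most $b/2$, so its boundary is at most $b/2+2(b/4)=b$. There are at most $4\,\partial P/b$ breaks, and each is crossed by at most $b/4$ edges inside $P$. The intervals therefore have total boundary at most $3\,\partial P$. ∎

## A.2 PROOFS OF THEOREMS

We begin with two lemmas on stable sets.

**Lemma 5** *Suppose that $A$ is stable and $\sigma=3\theta$. Alternatively, suppose that $\phi(A)\le\sigma=\theta$ and no subset of $A$ has smaller conductance. Then, for all $U\subseteq A$,*
$$w(U,V\setminus A)\le\partial_AU+\sigma\mu(U),\qquad\partial U\le2\,\partial_AU+\sigma\mu(U).$$

**Proof** Either hypothesis gives $\partial A-\partial(A\setminus U)\le\sigma\mu(U)$. The left side equals $w(U,V\setminus A)-\partial_AU$. The second inequality follows from $\partial U=\partial_AU+w(U,V\setminus A)$. ∎

**Lemma 6** *Write $I_U(B)=\partial B+3\theta\mu(B\triangle U)$. Let $U_1,U_2,\dots$ be disjoint sets of conductance less than $3\theta$, and let $B_i$ be an inclusion-minimal minimizer of $I_{U_i}$. Then the $B_i$ are stable and pairwise disjoint. Each $B_i$ also avoids every stable set that is disjoint from $U_i$.*

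**Proof** Since $I_{U_i}(U_i)<I_{U_i}(\emptyset)$, the set $B_i$ is nonempty. The triangle inequality for $\mu(\cdot\triangle\cdot)$ gives (4).

Let $U,U'$ be disjoint, and let $B,B'$ minimize $I_U,I_{U'}$. Cut functions satisfy
$$\partial(B\setminus B')+\partial(B'\setminus B)\le\partial B+\partial B'.$$
A vertex of $B\cap B'$ lies in at most one of $U,U'$. Removing it from both $B$ and $B'$ therefore does not increase the sum of the two mass terms. Hence
$$I_U(B\setminus B')+I_{U'}(B'\setminus B)\le I_U(B)+I_{U'}(B'),$$
so $B\setminus B'$ also minimizes $I_U$. If $B$ is inclusion-minimal, then $B\cap B'=\emptyset$. This proves both disjointness claims, because a stable set $T$ minimizes $I_T$. ∎

**Proof of Theorem 3** Write $\lambda=\lambda_K$. The hypothesis implies $\theta^2\ge128\lambda$.

*Step 1: the sets that are not rigid.* Line 2 can be carried out by hypothesis, and $\min(n_i,K)\le M$. By (3), each set $U$ found in $A_i$ satisfies
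$$\partial_{A_i}U\le C_0\sqrt{28\lambda\log(M+1)}\,\mu(U)\le\tfrac\theta2\,\mu(U).$$
Lemma 5 gives $\phi(U)\le2\theta$. By Lemma 6, the new sets in line 3 are disjoint stable subsets of $\Omega$. Each return to line 2 enlarges $\bigcup\mathcal T$, so the algorithm reaches line 5. From now on, all notation refers to the last pass.

No new set $T$ is rigid. Inequality (2) and Lemma 5 therefore give a subset of $T$ with at most half its mass and conductance at most $(2\sqrt2+3)\theta\le6\theta$. There are at least $\min(n,K)$ such subsets. Their total mass is at most $\mu(\Omega)/2$, and their total boundary is at most $3\theta\mu(\Omega)$. If $n\ge K$, then $\mu(R)\ge\mu(\Omega)/2$ and (5) follows.

Assume from now on that $K_0=K-n\ge1$. List $\mathcal T$ as $T_1,\dots,T_J$, with masses $a_1\le\dots\le a_J$.

*Step 2: the rigid sets determine the remaining slow modes.* In the span of the first $K$ eigenfunctions, require the restriction to each $A_i$ to be orthogonal to the first $n_i$ eigenfunctions of $G[A_i]$. These are $n$ linear conditions, so they hold on a subspace $E$ of dimension $K_0$. Let $\bar f_j$ be the $\mu$-mean of $f$ on $T_j$, and put $\Lambda f=(\sqrt{a_j}\,\bar f_j)_{j\le J}$. We claim that
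$$\|f\|^2\le14\,|\Lambda f|^2\qquad(f\in E).\tag{7}$$

Let $W\subseteq V$, and let $P$ range over the sets $T_j$ and $A_i$, which partition $V\setminus Z$. The stopping rule in line 2 and Lemma 5 give
$$\begin{aligned}\tfrac\theta2\,\mu(W\cap Z)&\le\partial(W\cap Z)\le w(W\cap Z,V\setminus W)+\sum_Pw(W\cap P,V\setminus P)\\&\le w(W\cap Z,V\setminus W)+\sum_Pw(W\cap P,P\setminus W)+3\theta\mu(W\setminus Z)\\&\le\partial W+3\theta\mu(W\setminus Z).\end{aligned}$$
Thus $\mu(W)\le2\,\partial W/\theta+7\mu(W\setminus Z)$. Integrate this over the level sets $W=\{f^2>u\}$, $u>0$. By Cauchy–Schwarz,
$$\int_0^\infty\partial\{f^2>u\}\,du=\sum_{\{x,y\}}w_{xy}|f(x)^2-f(y)^2|\le\sqrt{2\mathcal Q(f)}\,\|f\|\le\sqrt{2\lambda}\,\|f\|^2.$$
Since $\theta^2\ge128\lambda$, we obtain
$$\|f\|^2\le\tfrac14\|f\|^2+7\,\|f1_{V\setminus Z}\|^2.$$
Rigidity of the $T_j$ and the conditions on the $A_i$ give
$$\|f1_{V\setminus Z}\|^2\le|\Lambda f|^2+\frac{\mathcal Q(f)}{28\lambda}\le|\Lambda f|^2+\frac{\|f\|^2}{28}.$$
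These two inequalities prove (7). In particular, $\Lambda$ is injective on $E$. Hence $J\ge K_0$, and line 5 is well defined. Taking $B=\emptyset$ in (4) gives $\phi(T_j)\le3\theta$.

*Step 3: a low-energy map toward the corners of a simplex.* Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\Lambda E$, and let $e_1,\dots,e_J$ be the standard basis. Define $g_i\in E$ by $\Lambda g_i=\sqrt{a_i}\,\Pi e_i$, and put $F=(g_1,\dots,g_J)$. By (7),
$$\mathcal Q(F)\le\lambda\sum_i\|g_i\|^2\le14\lambda\,\mu(V).\tag{8}$$

Let $s=\sum_{j>K_0}a_j$ be the mass of the rigid sets that are dropped. The mean $\bar F_j$ of $F$ on $T_j$ has coordinates $\sqrt{a_i/a_j}\,\Pi_{ji}$. Therefore
$$\sum_ja_j|\bar F_j-e_j|^2=\sum_ia_i|\Pi e_i-e_i|^2=\sum_ia_i(1-\Pi_{ii})\le s.$$
The last step holds because the numbers $1-\Pi_{ii}$ lie in $[0,1]$ and sum to $J-K_0$. Rigidity bounds the variance of $F$ on each $T_j$, so
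$$\sum_j\sum_{x\in T_j}\mu_x|F(x)-e_j|^2\le s+\mathcal Q(F)/\theta^2.$$
Call $x$ *good* if $x\in T_j$ and $|F(x)-e_j|<1/4$ for some $j$. Let $Y$ be the set of all other vertices. Then
$$\mu(Y)\le\mu(\Omega)+16s+16\,\mathcal Q(F)/\theta^2.\tag{9}$$

*Step 4: comparison with level sets.* Choose $u$ uniformly in $[1/4,1/2]$, and put $B_j=\{x:|F(x)-e_j|<u\}$. These sets are disjoint, and the good vertices of $T_j$ lie in $B_j$. Hence $\sum_j\mu(B_j\triangle T_j)\le2\mu(Y)$.

Consider the contribution of an edge $xy$ to $\sum_j\partial B_j$.

- If both ends are good, the edge contributes only when they lie in different sets $T_j$. In that case $|F(x)-F(y)|\ge\sqrt2-1/2$, and its contribution $2w_{xy}$ is at most $3w_{xy}|F(x)-F(y)|^2$.
- The other edges have total weight at most $\mu(Y)$. Only two indices $j$ can ever cut a given edge, and each does so with probability at most $4|F(x)-F(y)|$.

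By Cauchy–Schwarz and $\theta\le1$, some value of $u$ therefore satisfies
$$\sum_j\partial B_j\le3\mathcal Q(F)+8\sqrt{\mu(Y)\mathcal Q(F)}\le7\,\mathcal Q(F)/\theta+4\theta\mu(Y).$$
Now apply stability (4) to each pair $T_j,B_j$, and then use (9):
$$\sum_j\partial T_j\le7\,\mathcal Q(F)/\theta+10\,\theta\mu(Y)\le167\,\mathcal Q(F)/\theta+10\,\theta\mu(\Omega)+160\,\theta s.$$
The output sets inside $\Omega$ add at most $3\theta\mu(\Omega)$. Since $\mu(R)\ge s+\mu(\Omega)/2$, inequality (8) yields (5).

*Step 5: the alternative.* If $\mu(R)\le\eta\mu(V)$, then (5) gives (6). Otherwise, (5) gives $\partial R\le\sum_j\partial S_j\le2560\,\theta\mu(R)$. Adding $R$ to $S_1$ then shows that $\Phi_K\le2560\,\theta$. ∎

**Proof of Theorem 1** Assume $\lambda=\lambda_K>0$. We apply Theorem 3 twice, with $M=K$. If $\theta>1$, or if the first alternative holds, then $\Phi_K\le2560\,\theta$. So in each application we may assume (6). Note that $\eta\le1/128$.

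First take $\theta=16C_0\sqrt{K\lambda}$, so that $\eta\le1/K$. Add $R$ to the heaviest $S_j$. The resulting part has mass at least $\mu(V)/K$ and boundary at most $\sum_j\partial S_j\le2560\,\theta\mu(V)/K$. Thus $\Phi_K\le C\sqrt{K\lambda}$.

Next take $\theta=\lambda^{1/3}+16C_0\sqrt{\lambda\log(K+1)}$, so that $\eta\le\theta$. Then $\Theta_K\le6\theta$, and Lemma 1 gives (a).

For (b), distribute the vertices of $R$ by Lemma 2, using their masses as sizes. Adding a vertex to a set increases its boundary by at most the mass of the vertex. Every part then has conductance at most $8\theta+2K\max_x\mu_x/\mu(V)$.

Part (c) follows from (b) and Lemma 3 for connected graphs, and hence for all graphs. The last statement follows from $\sqrt\lambda\le C\,\Psi(K,\lambda)$. ∎

**Proof of Corollary 1** Apply Theorem 1(a) and (b) to $w^t$, and use (1). In the regular case, Lemma 3 applied to $G$ gives $K/N\le16\sqrt{\lambda_K}\le16\sqrt{t\lambda_K}$. ∎

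**Proof of Theorem 2** Constants may depend on $\alpha,\beta,\Delta$. We may assume that $G$ is connected. Since $\Phi_K\le1$, we may also assume that $\lambda=\lambda_K$ is below a small constant. Put
$$\theta=\lambda^{1/(2+\alpha)},\qquad\eta=\lambda/\theta^2=\theta^\alpha,\qquad M=\big\lceil(C'/\theta)^{1/(1-\alpha)}\big\rceil,$$
where $C'$ is a large constant.

We check the hypotheses of Theorem 3. Suppose that $\phi(A)\le\theta/2$. Since $|A|\le\mu(A)$, Lemma 4(a) divides $A$ into pieces with at most $M$ vertices and total boundary at most $\theta\mu(A)$. One of them has conductance at most $\theta$. Moreover, $\theta^2/\lambda=\theta^{-\alpha}\ge256\,C_0^2\log(M+1)$ for small $\lambda$. So Theorem 3 applies, and we may assume (6).

Each $S_j$ is a proper subset of a connected simple graph, so $\partial S_j\ge1$. The second part of (6) therefore bounds the number of clusters:
$$K\le2560\,\theta\eta\,\mu(V).$$
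Divide $R$ by Lemma 4(b) with $b=1/\eta$. Each piece has boundary at most $b$, and $Kb\le2560\,\theta\mu(V)$. By (6), the total boundary of the pieces is
$$X\le3\,\partial R+C|R|\,\eta^{1/\alpha-1}\le C\big(\theta\eta+\eta^{1/\alpha}\big)\mu(V)\le C\theta\mu(V).$$
Distribute the pieces by Lemma 2, using their boundaries as sizes. Boundary is subadditive under unions, so the part containing $S_j$ has boundary at most $C\theta\mu(S_j)$. ∎

# B MORE ON THE EXTREMAL EXAMPLES

## B.1 COMBS

A simple graph has *expansion* at least $h$ if every set $U$ with at most half of the vertices sends at least $h|U|$ edges to the rest.

**Chains** Fix integers $2\le m\le r$ and a constant $0<c_0\le1$. A *chain* $X$ is a simple graph whose vertices are divided into connected *cells* $X_1,\dots,X_{2m}$ of $r$ vertices each, such that every $X_i\cup X_{i+1}$ induces a graph of expansion at least $h=c_0m/r$. For $U\subseteq X$ we have
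$$w(U,X\setminus U)\ge\frac{c_0m}{2r}\min\{|U|,\ |X\setminus U|,\ r\}.\tag{10}$$

To prove this, put $u_i=|U\cap(X_i\cup X_{i+1})|$. Each edge lies in at most two of these unions, so
$$2\,w(U,X\setminus U)\ge h\sum_i\min(u_i,2r-u_i).$$
If all $u_i\le r$, the sum is at least $|U|$. If all $u_i\ge r$, it is at least $|X\setminus U|$. Otherwise, some two consecutive values lie weakly on opposite sides of $r$. Their two terms together count every vertex of the shared cell, so the sum is at least $r$.

**Combs** A *comb* consists of $m+1$ disjoint chains, a *hub* $H$ and *blocks* $B_1,\dots,B_m$, together with $m$ paths. Path $j$ has $r$ edges and new interior vertices, and it joins cell $2j$ of $H$ to $B_j$.

For $K\ge m$, let $\Gamma_K$ be the disjoint union of $\lfloor K/m\rfloor$ combs and enough isolated blocks to make $K$ blocks in total.

**Lemma 7** *Let $G$ be a simple graph on the vertices of $\Gamma_K$ that contains $\Gamma_K$. Suppose that its degrees are at most $\Delta$, and that its edges join vertices at distance at most $\Delta$ in $\Gamma_K$. Then, for constants $C,\varepsilon>0$ depending only on $c_0$ and $\Delta$,*
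$$\lambda_K(G)\le\frac C{mr^2},\qquad\Theta_K(G)\ge\frac\varepsilon r.$$
*More precisely, any $K$ disjoint sets of conductance at most $\varepsilon/r$ leave at least a fraction $\varepsilon/m$ of the mass uncovered.*

**Proof** For each block, take the function that equals $1$ on the block, decreases linearly to $0$ along its path if it has one, and vanishes elsewhere. It changes along $O(r)$ edges of $G$, by $O(1/r)$ on each. Its squared norm is at least $2mr$. These $K$ functions have disjoint supports, so $\lambda_K$ is at most twice their largest Rayleigh quotient. This proves the first bound.

Say that $W$ *owns* a block if it contains more than half of its vertices. Suppose that $W$ owns at most one block. In a comb with hub $H$, the number $e$ of comb edges cut by $W$ satisfies
$$e\ge\frac{c_0m}{2r}\min\{|W\cap H|,\ r\}.\tag{11}$$
If $|H\setminus W|\ge r$, this follows from (10). Otherwise, every cell of $H$ meets $W$. For each unowned $B_j$, the connected subgraph formed by cell $2j$, path $j$ and $B_j$ then contains a cut edge. These subgraphs are disjoint, so $e\ge m-1\ge m/2$. This proves (11).

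Since $|H|=2mr$, inequality (11) gives $|W\cap H|\le4re/c_0$. Inequality (10) gives the same estimate for each unowned block, in terms of the edges cut inside it. If $W$ meets the path of an unowned block, then some edge of that path or block is cut. Adding these estimates gives
$$|W|\le C'r\,\partial W+\begin{cases}3mr&\text{if $W$ owns one block,}\\0&\text{if $W$ owns none,}\end{cases}\tag{12}$$
where $C'=8/c_0+1$.

Now take $K$ disjoint sets of conductance at most $\varepsilon/r$. Each such set $W$ has $\partial W\le\varepsilon\Delta|W|/r$. Choose $\varepsilon$ with $C'\varepsilon\Delta\le1/2$. By (12), every set owns a block. There are only $K$ blocks, so every set owns exactly one. Then (12) gives $|W|\le6mr$, and hence $\partial W\le6\varepsilon\Delta m$.

Let $z$ be the number of hub vertices in $W$. Summing (11) over the combs gives
$$\min\{z,r\}\le12\,\varepsilon\Delta r/c_0\le r/2$$
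for small $\varepsilon$. The $K$ sets thus cover at most $Kr/2$ of the $2mr\lfloor K/m\rfloor\ge Kr$ hub vertices. Since $\mu(V)\le4\Delta Kmr$, the uncovered fraction is at least $1/(8\Delta m)$. Finally, $m\le r$ gives the bound on $\Theta_K$. ∎

## B.2 REGULAR EXAMPLES

For some absolute $h_0>0$, simple cubic graphs of expansion at least $h_0$ exist in every even order at least $4$ (Bollobás, 1988). The next lemma combines expander replacement (Papadimitriou & Yannakakis, 1991) with subdivision.

**Lemma 8** *Let $G$ be loopless with rational weights, and let $\ell\ge1$ be an integer. There is a simple $4$-regular graph $G'$ with*
$$\lambda_K(G')\le C\,\lambda_K(G)/\ell^2,\qquad\Theta_K(G')\ge c\,\Theta_K(G)/\ell .$$

**Proof** Scale the weights to multiples of $4$, and view $G$ as a multigraph. Replace each vertex $x$ by a *cloud*: a cubic expander with one vertex for each edge at $x$. A *bead* is the complete graph on five vertices with one edge removed. For each edge of $G$, join its two cloud vertices through $\ell$ beads in series, attached at their vertices of degree three. Call these $5\ell+2$ vertices a *string*. The resulting graph $G'$ is simple and $4$-regular, and the strings partition its vertex set $V'$.

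Extend a function $f$ on $G$ so that it is constant on clouds and on beads, and linear along each string. The extension has energy $\mathcal Q(f)/(\ell+1)$ and squared norm at least $c\ell\|f\|^2$. The min-max principle gives the eigenvalue bound.

Given $W'\subseteq V'$, let $W$ contain the vertices $x$ such that more than half of the cloud of $x$ lies in $W'$. By expansion, at most $C\,\partial W'$ cloud vertices disagree with this classification. Call a string *exceptional* if it contains such a vertex or an edge cut by $W'$. There are at most $C\,\partial W'$ exceptional strings. Any other string either lies in $W'$ and has both ends in $W$, or avoids $W'$ and has neither end in $W$. Hence
$$\partial W\le C\,\partial W',\qquad\Big|\,|W'|-\tfrac{5\ell+2}2\,\mu(W)\Big|\le C\ell\,\partial W'.$$
Also $|V'|=\frac{5\ell+2}2\mu(V)$. If $\phi(W')\le\varepsilon$ and $\ell\varepsilon$ is below a small constant, we obtain
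$$\phi(W)\le C\ell\varepsilon,\qquad\frac{\mu(W)}{\mu(V)}\ge(1-C\ell\varepsilon)\frac{|W'|}{|V'|}.$$
The map $W'\mapsto W$ preserves disjointness, so $\Theta_K(G)\le C\ell\,\Theta_K(G')$. If $\ell\,\Theta_K(G')$ is not small, this inequality is trivial. ∎

**Proof of Theorem 4(a)** We have
$$\Psi(K,\lambda)\le\min\{\lambda^{1/3},\sqrt{K\lambda}\}+\min\{1,\sqrt{\lambda\log K}\}.$$
By Lemma 1, it suffices to give, for each of the two terms, a graph whose $\Theta_K$ is at least a constant times that term.

For the first term, put $m=\min\{K,\lceil2\lambda^{-1/3}\rceil\}$. Let $r$ be the least even integer above $C'/\sqrt{m\lambda}$, where $C'$ is a large constant. Then $r\ge\max(m,4)$. Take every cell to be the same cubic expander on $r$ vertices, and join consecutive cells by the identity matching. Two consecutive cells form the Cartesian product of an expander and an edge, whose expansion is bounded below. So this is a chain with an absolute $c_0$.

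Apply Lemma 7 to $\Gamma_K$, and then Lemma 8 with $\ell=1$. The resulting $4$-regular graph satisfies
$$\lambda_K\le\frac{C}{mr^2}\le\lambda,\qquad\Theta_K\ge\frac cr\ge c\min\{\lambda^{1/3},\sqrt{K\lambda}\}.$$

For the second term we use the noisy cube, as in Lee et al. (2014). On $\{0,1\}^K$, let $w_{xy}$ be the probability of moving from $x$ to $y$ when each bit flips with probability $\zeta=1/\lceil\log_2(2K)\rceil$. Then $\lambda_K\le2\zeta$.

The small-set expansion theorem (O'Donnell, 2014, Chapter 9) says that a step from a uniform point of a set of density $a$ stays in the set with probability at most $a^{\zeta/(1-\zeta)}$. Among $K$ disjoint sets, one has density at most $1/K$. Therefore
$$\Theta_K\ge1-K^{-\zeta}\ge1-2^{-1/3}.$$
Each loop has weight $(1-\zeta)^K\le1/2$. Deleting the loops thus multiplies all conductances and eigenvalues by one factor in $[1,2]$. Lemma 8 with $\ell=\lceil C'/\sqrt{\lambda\log K}\rceil$ now gives $\lambda_K\le\lambda$ and $\Theta_K\ge c\min\{1,\sqrt{\lambda\log K}\}$. ∎

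## B.3 POINT CLOUDS

**Proof of Theorem 4(b)** Put $m=K=q^{d-1}$ and $r=q^d$. Write $[a,b]$ for an interval of integers. Take the hub
$$H=[1,2mq]\times[1,q]^{d-1}.$$
For $1\le j\le m$, take the path $\{2jq\}\times[q,q+r]\times\{1\}^{d-2}$ and the block
$$B_j=[(2j-1)q+1,\ 2jq]\times[q+r,\ q+r+2mq-1]\times[1,q]^{d-2}.$$

The hub and each block are rows of $2m$ cubes of side $q$, which serve as cells. Two consecutive cubes form a box with $2r$ vertices. Route every ordered pair of its vertices by correcting one coordinate at a time. Each edge carries at most $2rq$ routes, and a set $U$ with $|U|\le r$ separates at least $2r|U|$ ordered pairs. The box therefore has expansion at least $1/q=m/r$. So the lattice graph of this point set is a comb with $c_0=1$. For $d=2$ it is planar and has maximum degree $4$.

Now consider the $k$-nearest-neighbor graph, with ties broken arbitrarily. It contains the lattice graph because $k\ge2d$. The comb is connected, so every point has $k$ other points within distance $k$. All edges thus have Euclidean length at most $k$, and all degrees are at most $(2k+1)^d$.

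Since $q>k$, the two ends of an edge lie in one box, in one path, or in a path and a box attached to it. In each case their distance in the comb equals their $\ell^1$ distance, which is at most $dk$. Lemma 7 therefore applies to both graphs. Together with Lemma 1, it gives
$$\lambda_K\le\frac{C_{d,k}}{mr^2}=C_{d,k}\,q^{-(3d-1)},\qquad\Phi_K^{\rm soft}\ge\frac{c_{d,k}}r=c_{d,k}\,q^{-d}.\qquad∎$$
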